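# Sharp Stability and Generalization Bounds for Top-$k$ Unsupervised Feature Selection without Structural Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised feature selection looks for a few features from which all the others can be reconstructed. Wu and Cheng [2021] select them with an autoencoder that couples a top-$k$ selector to a scorer of weight $\lambda_1$. Under three structural assumptions, they state stability and generalization bounds that diverge as $\lambda_1\to0$, and they leave the case $\lambda_1=0$ open. We remove all three assumptions, cover every $\lambda_1\ge0$, and allow the encoder and decoder to be trained.

The generalization gap is $\mathcal O(\sqrt{k\ln(1+N/k)/n})$, where $N$ is the smaller of the number of features and a normalized squared weight norm. The rate improves to $1/n$ when the training error is small. Changing one sample changes the selected features with probability $\mathcal O(1/\sqrt n)$. In the original setting, the loss changes by $\mathcal O(1/n)$ outside an event of probability $\mathcal O(1/\sqrt n)$, with no factor $1/\lambda_1$.

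The algorithm itself attains both the generalization rate and the exceptional probability. In particular, the worst-case form of the earlier stability theorem is false.

## 1 Introduction

Feature selection reduces the dimension of data while keeping the meaning of its coordinates. When labels are absent, a natural criterion is how well the chosen features reconstruct the rest. Two questions follow. Does the choice survive a small change of the training set? Does the training error predict the error on new data?

Wu and Cheng [2021] study both questions for a scorer–selector autoencoder trained on $n$ samples. Their Theorems 1 and 2 state uniform stability and a generalization gap of respective orders
$$
\frac1{n\min\{\sqrt{\lambda_1},\lambda_1\}}+\frac1n
\qquad\text{and}\qquad
\left(\frac1{\min\{\sqrt{\lambda_1},\lambda_1\}}+1\right)\sqrt{\frac{\ln(1/\delta)}n}. \tag{1}
$$
The analysis keeps the encoder and decoder fixed and makes three assumptions, two of which concern the unknown minimizers. The bounds deteriorate for small $\lambda_1$, although the experiments use $\lambda_1=2^{-7}$. The proof also treats the selector's loss as convex in the scores, which fails where the top-$k$ set changes.

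We analyze the same objective by other means. Our contributions are as follows.

- **Stability for every $\lambda_1\ge0$.** The probability that the selected set changes, and the expected sup-norm change of the loss, are $\mathcal O(1/\sqrt n)$, even under joint training. For a fixed encoder and decoder, the change is $\mathcal O(1/n)$ with probability $1-\mathcal O(1/\sqrt n)$. No gap between competing feature sets is required.
- **Generalization independent of $\lambda_1$.** We give a bound with explicit constants that holds for any optimizer. It stays bounded as the number of features grows, depends only logarithmically on the weight norm, and adapts to the training error.
- **Matching lower bounds.** For every $\lambda_1$, the exact minimizer attains our generalization rate. It also changes its selected set with probability $\Omega(1/\sqrt n)$, even on samples that satisfy the earlier assumptions. The first bound in (1) therefore cannot hold without an exceptional event.

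We first review related work and describe the model. We then state the upper and lower bounds. All proofs are in the Supplementary Material.

## 2 Related work

**Algorithmic stability in learning theory.** Uniform stability implies generalization [Bousquet and Elisseeff, 2002]. Nguyen-Cung and Nguyen [2026] show that stability $\beta$ gives a gap of order $\beta\ln(1/\delta)+\sqrt{\ln(1/\delta)/n}$ for bounded losses. This cannot repair (1), since we show that $\beta$ need not tend to zero.

Kutin and Niyogi [2002] studied stability outside an exceptional event. They observed that tied risk minimizers cause instability with probability of order $n^{-1/2}$. Caponnetto and Rakhlin [2006] proved $L_2$ stability of empirical risk minimization over Donsker classes. Their result concerns the loss being minimized, whereas we need a sup-norm bound for one of its two summands.

**Generalization of sparse models.** Uniform bounds of order $\sqrt{k\ln m/n}$, up to logarithms, are known for $k$-sparse estimation with $m$ features [Yuan and Li, 2020]. Sood and Hastie [2023] prove consistency of column subset selection in a generative model. Rates that improve with the training error are known for smooth losses, with extra logarithms [Srebro et al., 2010], and for Gaussian designs [Zhou et al., 2021].

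The closest precedent for our dependence on $m$ is the work of Dalalyan and Tsybakov [2008] and Gerchinovitz [2013]. Their sparsity bounds for exponentially weighted predictors have the trace of the Gram matrix inside the logarithm. Our bound is uniform over all sparse vector-valued maps and loses no factor in the output dimension. Its $n^{-1/2}$ form has no $\ln n$.

**Sources of our techniques.** The generalization proof combines Maurey's sampling method [Pisier, 1981], contraction [Ledoux and Talagrand, 1991], and offset symmetrization [Liang et al., 2015]. The stability proof combines quantifier elimination, used in learning theory by Goldberg and Jerrum [1995], with the recent solution of the asymptotic Gotsman–Linial conjecture [OpenAI, 2026].

## 3 Notations and preliminary

Samples are row vectors in $\mathbb R^m$. They are drawn from a distribution $\mathrm P$ with support $\mathcal X\neq\{0\}$, and $\|x\|_2\le\kappa_1$ on $\mathcal X$. The norm $\|\cdot\|_\infty$ is the supremum over $\mathcal X$. Put
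$$
\Sigma\triangleq\mathbb E\,x^{\mathrm T}x,\qquad \mu\triangleq\max_{x\in\mathcal X}x\Sigma^{+}x^{\mathrm T},
$$
where $\Sigma^+$ is the pseudoinverse. The leverage $\mu$ is always finite, and $x^{\mathrm T}x\preceq\mu\Sigma$ on $\mathcal X$. We write $\operatorname{cond}\Sigma\in[1,\infty]$ for the condition number.

Let $S=(x_1,\dots,x_n)$ be i.i.d., with sample matrix $X$ and Gram matrix $G_S=X^{\mathrm T}X$. Deleting $x_j$ gives $S^{\setminus j}$, and replacing it by an independent copy gives $S^j$. For $B\in\mathbb R^{m\times m}$, define
$$
\ell(B,x)\triangleq\|x-xB\|_2^2,\qquad L(B)\triangleq\mathbb E\,\ell(B,x),\qquad L_{emp}(B)\triangleq\frac1n\sum_{i=1}^n\ell(B,x_i).
$$

## 4 Method

**The scorer–selector model.** Fix $k,d\le m$. The parameters are a score vector $\phi\in[0,\infty)^m$, a set $T$ indexing $k$ largest scores, an encoder $W_E\in\mathbb R^{m\times d}$, and a decoder $W_D\in\mathbb R^{d\times m}$. The scorer's reconstruction map is $\bar B=\operatorname{Diag}(\phi)W_EW_D$. The selector's map $B$ is $\bar B$ with the rows outside $T$ set to zero. The objective of Wu and Cheng [2021] is
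$$
L_{emp}(B)+\lambda_1L_{emp}(\bar B). \tag{2}
$$

**Frozen and joint training.** Each entry of $\phi$, $W_E$, and $W_D$ may be restricted to a prescribed closed interval, which can be unbounded or a single point. Fixing $W_E$ and $W_D$ gives the *frozen* model analyzed by Wu and Cheng. Leaving them free gives the *joint* model used in their experiments.

Like them, we suppose that (2) has a minimizer. This is automatic in the frozen model and whenever the intervals are bounded. Among the minimizers, the algorithm takes one of least Euclidean norm and breaks remaining ties lexicographically. We denote the output by $T_S,B_S,\bar B_S$.

We call the model *convex on each feature set* if, for each $T$, the attainable pairs $(B,\sqrt{\lambda_1}\bar B)$ form a convex set. The frozen model has this property. So does the unconstrained joint model when $d=m$, or when $\lambda_1=0$ and $d\ge k$.

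## 5 Algorithmic stability and generalization

**Formalization of stability.** For $S'\in\{S^j,S^{\setminus j}\}$, let
$$
D\triangleq B_S-B_{S'},\qquad \bar D\triangleq\bar B_S-\bar B_{S'},\qquad \Delta\triangleq\|\ell(B_S,\cdot)-\ell(B_{S'},\cdot)\|_\infty .
$$
For deletion, $\Delta$ is the quantity in Theorem 1 of Wu and Cheng [2021].

**Assumptions.** In this notation, their three assumptions read as follows.

1. $\|xD\|_2\le\kappa_2\|x\bar D\|_2$ for all $x\in\mathcal X$.
2. There are training samples $z_1,\dots,z_u$ such that each $x\in\mathcal X$ is within $\kappa_3/n$ of some $\sum_i\alpha_iz_i$ with $\|\alpha\|_2\le\kappa_4$.
3. $\frac1u\sum_{i=1}^u\|z_i\bar D\|_2^2\le\frac1{n-1}\sum_{i\ne j}\|x_i\bar D\|_2^2$.

The third is equivalent to its original form, because a quadratic $q$ with leading coefficient $a$ satisfies $q(0)-q(t)+q(1)-q(1-t)=2t(1-t)a$.

We need none of the three. We keep only a bound on the loss, which their Theorem 2 also requires.

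**Stability bound.** Our first result treats both frozen and joint training.

**Theorem 1 (Stability).** *Let $\lambda_1\ge0$ and $n\ge2$. There is a constant $C$, depending only on $m$ if $S'=S^j$ and only on $\mathrm P$ if $S'=S^{\setminus j}$, for which the following statements hold.*

*(a) $\Pr(T_S\ne T_{S'})\le C/\sqrt n$.*

*(b) If every output has selector loss at most $\kappa$ on $\mathcal X$, then $\mathbb E\Delta\le C\kappa/\sqrt n$.*

*(c) If the model is convex on each feature set, then with probability at least $1-C/\sqrt n-me^{-(n-1)/(8\mu)}$,*
$$
\Delta\le\frac{8\kappa\mu\chi}{n-1},\qquad \chi\triangleq\sqrt{\min\{1+\lambda_1,\ \operatorname{cond}\Sigma\}}. \tag{3}
$$
*Here $\kappa$ is any bound on $\mathcal X$ for the selector losses of the two outputs and, if $\lambda_1>0$, for their scorer losses. Whenever Assumption 1 holds, $\chi$ may be replaced by $\max\{1,\kappa_2\}$.*

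The constant $C$ does not depend on $\lambda_1$. For $\lambda_1\le1$, inequality (3) replaces $1/(n\lambda_1)$ by $1/n$, and it includes the open case $\lambda_1=0$. Thus the scorer is not needed for this form of stability.

**Generalization error bound.** For $\kappa>0$ and $R\in(0,\infty]$, let $\mathcal B$ be the set of matrices $B$ that have at most $k$ nonzero rows and satisfy $\|B\|_{\mathrm F}\le R$ and $\|\ell(B,\cdot)\|_\infty\le\kappa$.

**Theorem 2 (Generalization Error).** *Fix $r>0$ and $\delta\in(0,1)$, and put*
$$
N\triangleq\min\Big\{m,\frac{\kappa_1^2R^2}r\Big\},\quad
\Gamma\triangleq\min\Big\{k\ln\Big(1+\frac{4N}k\Big),\ \operatorname{rank}\Sigma\Big\},\quad
\mathcal E\triangleq\frac{4\pi\kappa\,(\Gamma+\ln(2/\delta))}n .
$$
*With probability at least $1-\delta$, every $B\in\mathcal B$ with $L_{emp}(B)\le r$ satisfies*
$$
L(B)-L_{emp}(B)\le4\sqrt{r\mathcal E}+4\mathcal E. \tag{4}
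$$
*In particular, taking $r=\kappa$, with probability at least $1-\delta$ every $B\in\mathcal B$ satisfies*
$$
L(B)-L_{emp}(B)\le18\kappa\sqrt{\frac{\Gamma+\ln(2/\delta)}n}. \tag{5}
$$

The theorem is uniform over $\mathcal B$. It therefore covers joint training, local minima, early stopping, and a value of $\lambda_1$ tuned on the training set. If $R$ is finite, the bound stays finite as $m\to\infty$. If no norm bound is available, one may take $R=\infty$. For $r=\kappa/n$, the right side of (4) has order $\kappa(\Gamma+\ln(2/\delta))/n$.

The dependence on the dimension of the data improves as well. The explicit constants behind (1) contain the factor $u\kappa_4^2$. When $\kappa_3=0$, this factor is at least $\operatorname{rank}\Sigma$: representing $z_i$ requires $\|\alpha\|_2^2$ to be at least its leverage score among $z_1,\dots,z_u$, and these scores sum to the rank. In (5), the corresponding factor is at most $\sqrt{\operatorname{rank}\Sigma}$.

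Under the hypothesis of Theorem 1(b), the leave-one-out error satisfies $\mathbb E|L_{loo}-L_{emp}|\le C\kappa/\sqrt n$. Hence the rate $n^{-1/2}$ also holds for $L-L_{loo}$ at any fixed confidence level.

## 6 Tightness

Both lower bounds use the frozen model with unrestricted nonnegative scores.

**Theorem 3 (Lower Bounds).** *There are absolute constants $c,C_0>0$ for which the following statements hold.*

*(a) There is an instance with $m=2$, $k=d=1$, and losses at most $19$ with the following property. For all $\lambda_1\ge0$ and $n\ge4$, and for either choice of $S'$, there is an event of probability at least $c/\sqrt n$ on which*
$$
T_S\ne T_{S'}\qquad\text{and}\qquad\Delta\ge1/5.
$$
*For deletion, fixed $\lambda_1>0$, and all large $n$, Assumptions 1–3 hold on this event with constants independent of $n$.*

*(b) For all integers $k\ge1$ and $q\ge2$ and all $\rho\in(0,1]$, there is an instance with $m=2kq+1$ and $\kappa_1^2=2$ with the following property. Let $\kappa=2$, $R^2=kq$, and $r=2\rho$. For all $\lambda_1\ge0$ and $n\ge C_0k\ln(kq)/\rho$, with probability at least $c$,*
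$$
B_S\in\mathcal B,\qquad L_{emp}(B_S)\le r,\qquad L(B_S)-L_{emp}(B_S)\ge c\sqrt{\frac{\rho k\ln q}n}.
$$

Part (a) shows that each occurrence of $n^{-1/2}$ in Theorem 1 is optimal. It also contradicts Theorem 1 of Wu and Cheng [2021], that is, inequality (14) of their supplement. We read their assumptions as their proof uses them, as conditions on the pair $(S,S^{\setminus j})$ at hand. If Assumption 2 were required for all $n$ and all $S\in\mathcal X^n$, constant samples would force $\mathcal X$ to lie on a line.

In part (b), $kq\le N\le3kq$, so the lower bound matches (4) at constant confidence. Adding zero features or increasing $R$ does not affect the example. Taking $\rho=1$, we see that both branches of the minimum defining $N$ are sharp in (5).

## 7 Conclusion

The scorer–selector algorithm generalizes at a sharp rate for every $\lambda_1\ge0$, without structural assumptions. It is not uniformly stable, but its selected set changes only with probability $\mathcal O(n^{-1/2})$, and this order is attained.

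Three limitations remain. Theorem 1 concerns exact minimizers. Its constant comes from quantifier elimination and may be very large. For joint training with a bottleneck and $\lambda_1>0$, we prove parts (a) and (b) but not (3). None of these limitations affects Theorem 2.

## Supplementary Material: Proofs of Theorems 1, 2, and 3

We state three known results, prove four lemmas, and then prove the theorems in order.

**Theorem A ([OpenAI, 2026]).** *Let $p$ be a real polynomial of degree at most $\omega$, where $\omega\ge1$, and let $f=\mathbf 1\{p\ge0\}$. For $\epsilon$ uniform on $\{-1,1\}^n$,*
$$
\sum_{j=1}^n\Pr\big(f(\epsilon)\ne f(\epsilon^{(j)})\big)\le8\omega\sqrt n,
$$
*where $\epsilon^{(j)}$ is $\epsilon$ with its $j$-th sign flipped.*

The case $\omega>n$ is trivial. Only Theorem 1 uses this preprint. Using the published bound of Kane [2014] instead would multiply $C$ by a power of $\ln n$.

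**Theorem B (Tarski–Seidenberg; see [Basu et al., 2006]).** *Every first-order formula over the ordered field of reals is equivalent to a finite Boolean combination of polynomial sign conditions in its free variables.*

**Theorem C (Matrix Chernoff [Tropp, 2012]).** *Let $Y_1,\dots,Y_t$ be independent positive semidefinite matrices of order at most $m$, with $\mathbb EY_i=I$ and $Y_i\preceq\mu I$. Then $\sum_iY_i\succeq(t/2)I$ with probability at least $1-me^{-t/(8\mu)}$.*

We say that a function on symmetric $m\times m$ matrices has *complexity at most $\omega$* if its value is determined by the signs, in $\{-,0,+\}$, of at most $\omega$ polynomials of degree at most $\omega$.

**Lemma A.** *Let $f$ have complexity at most $\omega$. Then*
$$
\Pr\big(f(G_S)\ne f(G_{S^j})\big)\le16\omega^2/\sqrt n. \tag{6}
$$
*If also $f(tG)=f(G)$ for all $t>0$, then for $n\ge2$,*
$$
\Pr\big(f(G_S)\ne f(G_{S^{\setminus j}})\big)\le C(\mathrm P,\omega)/\sqrt n. \tag{7}
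$$

*Proof.* Draw $2n$ independent samples $x_i^{+},x_i^{-}$, and let independent fair signs $\epsilon_i$ choose one from each pair. Given the pairs, the Gram matrix is affine in $\epsilon$. The sign of a polynomial $p$ is determined by $\mathbf 1\{p\ge0\}$ and $\mathbf 1\{-p\ge0\}$. By Theorem A, the probabilities in (6) sum over $j$ to at most $16\omega^2\sqrt n$. They are equal by symmetry, which proves (6).

For (7), take $j=n$. Let
$$
U_n=\sum_{i\le n}(x_i^{\mathrm T}x_i-\Sigma),\qquad \mathcal V=\operatorname{span}\{x^{\mathrm T}x-\Sigma:x\in\mathcal X\}.
$$
If $\mathcal V=\{0\}$, there is nothing to prove. Each summand has Frobenius norm at most $b=2\kappa_1^2$. By homogeneity, we are comparing the values of $v\mapsto f(n\Sigma+v)$ at $U_n$ and at $\frac n{n-1}U_{n-1}$. These points of $\mathcal V$ are at distance at most $2b$.

If the values differ, one of the defining polynomials has different signs at the two points. Viewed as a polynomial $p$ on $\mathcal V$, it is nonzero and vanishes somewhere on the segment between them. Hence $U_n$ lies in
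$$
E_p\triangleq\{v\in\mathcal V:\ \|v-z\|_{\mathrm F}\le2b\text{ for some }z\in\mathcal V\text{ with }p(z)=0\}.
$$
It suffices to show that $\Pr(U_n\in E_p)=\mathcal O(n^{-1/2})$, uniformly over nonzero $p$ of degree at most $\omega$.

We claim that some $K=K(\mathrm P,\omega)$ satisfies
$$
\Pr(U_K\in E_p)\le1/2\quad\text{for every such }p. \tag{8}
$$
Otherwise, choose a violating polynomial $p_K$ for each $K$. Let $\tilde p_K$ be $v\mapsto p_K(\sqrt Kv)$, scaled to have a unit coefficient vector. Along a subsequence, $\tilde p_K\to\tilde p\ne0$. By the central limit theorem, $U_K/\sqrt K$ converges in law to a nondegenerate Gaussian vector $Z$ on $\mathcal V$.

With probability greater than $1/2$, $\tilde p_K$ has a zero within $2b/\sqrt K$ of $U_K/\sqrt K$. The gradients of the $\tilde p_K$ are uniformly bounded on bounded sets. Thus, for every $\varepsilon>0$ and all large $K$,
$$
\Pr\big(|\tilde p_K(U_K/\sqrt K)|\le\varepsilon\big)\ge1/4.
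$$
Letting $K\to\infty$ and then $\varepsilon\to0$ gives $\Pr(\tilde p(Z)=0)\ge1/4$. This is impossible for a nonzero polynomial, so (8) holds.

Now let $n\ge K$, and obtain $U_n'$ by resampling the first $K$ samples. The family of sets $E_p$ is closed under translations of $\mathcal V$. Conditioning on $S$ and using (8), we get
$$
\tfrac12\Pr(U_n\in E_p)\le\Pr(U_n\in E_p,\ U_n'\notin E_p).
$$
Apply Theorem B with $b$, $n\Sigma$, the projection onto $\mathcal V$, and the coefficients of $p$ as additional free variables. It shows that $G\mapsto\mathbf 1\{G-n\Sigma\in E_p\}$ has complexity at most some $\omega'(m,\omega)$. Resampling one point at a time and using (6), the right side is at most $16K\omega'^2/\sqrt n$. The case $n<K$ is absorbed into the constant. □

The next lemma is a form of the contraction principle of Ledoux and Talagrand [1991]. From now on, $\epsilon_1,\dots,\epsilon_n$ are independent fair signs.

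**Lemma B.** *Let $\psi$ be $\Lambda$-Lipschitz with $\psi(0)=0$. For real functions $h,t_1,\dots,t_n$ on any index set,*
$$
\mathbb E\exp\sup_\theta\Big[h(\theta)+\sum_i\epsilon_i\psi(t_i(\theta))\Big]\le\mathbb E\exp\sup_\theta\Big[h(\theta)+\Lambda\sum_i\epsilon_it_i(\theta)\Big].
$$

*Proof.* By conditioning on the other signs and absorbing their terms into $h$, it suffices to treat $n=1$. Let $A_\pm=\sup(h\pm\Lambda t)$. For indices $\theta,\theta'$, put $a_+=h(\theta)+\psi(t(\theta))$ and $a_-=h(\theta')-\psi(t(\theta'))$.

Since $|\psi(t)|\le\Lambda|t|$, we have $\max\{a_+,a_-\}\le\max\{A_+,A_-\}$. The Lipschitz property gives $a_++a_-\le A_++A_-$. As the exponential is convex and increasing, these two inequalities imply $e^{a_+}+e^{a_-}\le e^{A_+}+e^{A_-}$. Take the supremum over $\theta$ and $\theta'$. □

The following lemma is the main step for Theorem 2. It replaces the $m$ features by a random subset of expected size at most $N$.

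**Lemma C.** *Fix $x_1,\dots,x_n\in\mathcal X$ and $\eta>0$, and let $\tau=\eta/(2\pi\kappa)$. In the notation of Theorem 2,*
$$
\mathbb E_\epsilon\exp\Big(\tau\sup_{B\in\mathcal B}\sum_i(\epsilon_i-\eta)\ell(B,x_i)\Big)\le\sqrt2\,e^{\Gamma+\tau\eta nr}. \tag{9}
$$

*Proof.* Let $X_a$ be the $a$-th column of $X$. Define
$$
p_a=\min\Big\{1,\frac{R^2\|X_a\|_2^2}{nr}\Big\},\qquad V(w)=\sum_{a:X_a\ne0}\Big(\frac1{p_a}-1\Big)\|X_a\|_2^2w_a^2,
$$
with all $p_a=1$ if $R=\infty$. Then $\sum_ap_a\le N$ and $0\le V(w)\le nr\|w\|_2^2/R^2$. Let $g$ be a standard Gaussian column vector in $\mathbb R^m$. For $B\in\mathcal B$, the vector $Bg$ is $k$-sparse, and $\mathbb E_gV(Bg)\le nr$.

*Step 1: reduction to one output.* The function $t\mapsto\min\{t^2,\kappa\}$ is $2\sqrt\kappa$-Lipschitz. By Lemma B, the left side of (9) does not decrease if we replace each $\epsilon_i\ell(B,x_i)$ by $2\sqrt\kappa\,\epsilon_i\|x_i-x_iB\|_2$.

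Put $\gamma=\sqrt{2\pi\kappa}$. Every row vector $v$ satisfies $2\sqrt\kappa\|v\|_2=\gamma\,\mathbb E_g|vg|$ and $\|v\|_2^2=\mathbb E_g(vg)^2$. The new supremum is therefore at most
$$
\eta nr+\mathbb E_g\sup_w\Big[\gamma\sum_i\epsilon_i|x_i(g-w)|-\eta\|X(g-w)\|_2^2-\eta V(w)\Big],
$$
where $w$ ranges over all $k$-sparse vectors. Move $\mathbb E_g$ outside the exponential by Jensen's inequality, and remove the absolute values by Lemma B. The left side of (9) is then at most $e^{\tau\eta nr}\,\mathbb E_g\mathbb E_\epsilon e^{\tau Z_g}$, where
$$
Z_g=\sup_w\Big[\gamma\langle\epsilon,X(g-w)\rangle-\eta\|X(g-w)\|_2^2-\eta V(w)\Big]. \tag{10}
$$

*Step 2: sampling the features.* Form a set $J$ by including each feature $a$ independently with probability $p_a$. Let $\tilde w_a=w_a/p_a$ for $a\in J$, and let $\tilde w_a=0$ otherwise. The vector $v=X(g-\tilde w)$ satisfies
$$
\mathbb E_Jv=X(g-w),\qquad\mathbb E_J\|v\|_2^2=\|X(g-w)\|_2^2+V(w).
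$$
So the bracket in (10) equals $\mathbb E_J[\gamma\langle\epsilon,v\rangle-\eta\|v\|_2^2]$.

Let $\Pi_T$ be the orthogonal projection onto the span of $Xg$ and the columns $X_a$, $a\in T$. The vector $v$ lies in the range of $\Pi_T$ for some $T\subseteq J$ with $|T|\le k$. Completing the square and using $\tau\gamma^2=\eta$, we obtain
$$
\tau Z_g\le\mathbb E_J\max_{T\subseteq J,\ |T|\le k}\tfrac14\|\Pi_T\epsilon\|_2^2. \tag{11}
$$

*Step 3: counting.* Let $\Pi$ be an orthogonal projection of rank $t$, and let $g'$ be standard Gaussian in $\mathbb R^n$. Since $\cosh y\le e^{y^2/2}$,
$$
\mathbb E_\epsilon e^{\|\Pi\epsilon\|_2^2/4}=\mathbb E_{g'}\mathbb E_\epsilon e^{\langle\Pi g',\epsilon\rangle/\sqrt2}\le\mathbb E_{g'}e^{\|\Pi g'\|_2^2/4}=2^{t/2}. \tag{12}
$$
By (11), Jensen's inequality, and $\Pr(T\subseteq J)=\prod_{a\in T}p_a$,
$$
\mathbb E_\epsilon e^{\tau Z_g}\le\sum_{|T|\le k}2^{(|T|+1)/2}\prod_{a\in T}p_a\le\sqrt2\sum_{i=0}^k\frac{(\sqrt2N)^i}{i!}\le\sqrt2\Big(1+\frac{4N}k\Big)^k.
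$$
The last step uses $\sqrt2e<4$ and $1/i!\le\binom ki(e/k)^i$. The latter holds because $k(k-1)\cdots(k-i+1)\ge(k!)^{i/k}\ge(k/e)^i$.

Finally, the range of every $\Pi_T$ lies in the column space of $X$, whose dimension is at most $\operatorname{rank}\Sigma$. So (11) and (12) also give $\mathbb E_\epsilon e^{\tau Z_g}\le e^{\operatorname{rank}\Sigma}$. The two bounds together prove (9). □

The last lemma is standard, and we include a proof for completeness.

**Lemma D.** *Let $q\ge2$ and $t\ge\log_2q$. Let $Y$ be the maximum of $q$ independent $\operatorname{Bin}(t,3/4)$ variables, minus $3t/4$. Then $\mathbb EY\ge c_1\sqrt{t\ln q}$ and $\mathbb EY^2\le C_1t\ln q$, for absolute constants $c_1,C_1>0$.*

*Proof.* The second bound follows from Hoeffding's inequality and a union bound.

For the first, generate each Bernoulli trial from a fair sign $\sigma$: the trial is $1$ if $\sigma=1$, and is a fair bit otherwise. Its conditional mean is $3/4+\sigma/4$. For each variable $a\le q$, form $l=\lfloor\log_2q\rfloor$ disjoint blocks of $\lfloor t/l\rfloor$ trials. Let $\zeta_{a,b}$ be the sign of the sum of the $\sigma$'s in block $b$, with ties broken by a fair coin.

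Given all the $\zeta_{a,b}$, the $a$-th centered variable has mean $\beta\sum_b\zeta_{a,b}$, where $\beta\ge\frac18\sqrt{t/l}$ by Khintchine's inequality. With probability at least $1-(1-1/q)^{q-1}\ge1/2$, some $a\ge2$ has $\zeta_{a,b}=1$ for all $b$. Choose such an $a$ if it exists. Otherwise choose $a=1$, whose signs are independent of this event. This gives $\mathbb EY\ge\beta l/2$. □

### S.1 Proof of Theorem 1

**Parts (a) and (b).** Up to a positive factor, (2) equals
$$
\operatorname{tr}\big((I-B)^{\mathrm T}G(I-B)\big)+\lambda_1\operatorname{tr}\big((I-\bar B)^{\mathrm T}G(I-\bar B)\big)
$$
at $G=G_S$. If $T$ is encoded by its indicator vector, this is a polynomial in $G$, $\lambda_1$, and the parameters. Feasibility, optimality, and the tie-breaking rule are first-order conditions. Hence so are the statements

- "the output for $G$ exists and selects feature $a$";
- "the output for $G$ exists and has $\ell(B,y)>t$".

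Their free variables are $G$, $y$, $t$, $\lambda_1$, and the finite interval endpoints. For a given $m$, only finitely many such formulas arise. By Theorem B, their truth values, as functions of $G$, have complexity at most some $\omega(m)$. They are also unchanged when $G$ is multiplied by a positive number.

By Lemma A, each truth value differs between $S$ and $S'$ with probability at most $C'/\sqrt n$, where $C'$ has the dependence stated in the theorem. A union bound over $a$ proves (a).

For fixed $y\in\mathcal X$, integrating over $t\in[0,\kappa]$ gives
$$
\mathbb E|\ell(B_S,y)-\ell(B_{S'},y)|\le C'\kappa/\sqrt n.
$$
By compactness, we can choose $y_1,\dots,y_M\in\mathcal X$, with $M\le m^2$, so that the matrices $y_i^{\mathrm T}y_i$ form a basis of $\operatorname{span}\{x^{\mathrm T}x:x\in\mathcal X\}$ of maximal volume. By Cramer's rule, each $x^{\mathrm T}x$ with $x\in\mathcal X$ has coefficients in $[-1,1]$ in this basis. The loss is linear in $x^{\mathrm T}x$, so
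$$
\Delta\le\sum_{i=1}^M|\ell(B_S,y_i)-\ell(B_{S'},y_i)|.
$$
This proves (b) with $C=m^2C'$.

**Part (c).** Apply Theorem C to the whitened samples on the range of $\Sigma$. Together with (a), it shows that with the stated probability,
$$
T_S=T_{S'}\qquad\text{and}\qquad G_{S^{\setminus j}}\succeq\frac{n-1}2\Sigma. \tag{13}
$$
On this event we can use the convexity argument of Bousquet and Elisseeff [2002]. For a matrix $M$ with $m$ rows, let $|M|^2=\operatorname{tr}(M^{\mathrm T}\Sigma M)$. Then $\|xM\|_2\le\sqrt\mu\,|M|$ on $\mathcal X$.

Define $A=[\,I-B_S,\ \sqrt{\lambda_1}(I-\bar B_S)\,]$, and define $A'$ in the same way from $S'$. Let $F_S(M)=\sum_{x\in S}\|xM\|_2^2$. By (13), $A$ and $A'$ minimize $F_S$ and $F_{S'}$ over the same convex set. First-order optimality and (13) give
$$
F_S(A')-F_S(A)\ge\sum_{i\ne j}\|x_i(A-A')\|_2^2\ge\frac{n-1}2|A-A'|^2.
$$
The same lower bound holds for $F_{S'}(A)-F_{S'}(A')$.

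Add the two inequalities. The common samples cancel, leaving at most two terms of the form $\pm(\|xA\|_2^2-\|xA'\|_2^2)$. Each is at most $2\sqrt{(1+\lambda_1)\kappa\mu}\,|A-A'|$. Therefore
$$
\sqrt{|D|^2+\lambda_1|\bar D|^2}=|A-A'|\le\frac{4\sqrt{(1+\lambda_1)\kappa\mu}}{n-1}. \tag{14}
$$
Since $\Delta\le2\sqrt{\kappa\mu}\,|D|$, we obtain (3) with the factor $\sqrt{1+\lambda_1}$.

Next suppose that $|D|\le\chi'|\bar D|$ for some $\chi'\ge1$. Then the left side of (14) is at least $\sqrt{1+\lambda_1}\,|D|/\chi'$, and (3) holds with the factor $\chi'$. Because $T_S=T_{S'}$, the matrix $D$ is $\bar D$ with some rows set to zero. Hence $\|D\|_{\mathrm F}\le\|\bar D\|_{\mathrm F}$, and we may take $\chi'=\sqrt{\operatorname{cond}\Sigma}$ when $\Sigma$ is nonsingular. Under Assumption 1, we may take $\chi'=\max\{1,\kappa_2\}$. □

### S.2 Proof of Theorem 2

Fix $\eta\in(0,1)$, let $\tau=\eta/(2\pi\kappa)$, and put
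$$
H=n\sup_{B\in\mathcal B}\big[(1-\eta)L(B)-(1+\eta)L_{emp}(B)\big].
$$
Let $x_1',\dots,x_n'$ be an independent sample, and write $\ell_i=\ell(B,x_i)$ and $\ell_i'=\ell(B,x_i')$. Jensen's inequality and the exchangeability of each pair $(x_i,x_i')$ give the first inequality below. The Cauchy–Schwarz inequality and Lemma C give the other two:
$$
\begin{aligned}
\mathbb Ee^{\tau H/2}
&\le\mathbb E\exp\Big(\frac\tau2\sup_B\sum_i\big[\epsilon_i(\ell_i'-\ell_i)-\eta(\ell_i'+\ell_i)\big]\Big)\\
&\le\mathbb E\exp\Big(\tau\sup_B\sum_i(\epsilon_i-\eta)\ell_i\Big)\le\sqrt2\,e^{\Gamma+\tau\eta nr}.
\end{aligned}
$$
By Markov's inequality, $H/n\le2\eta r+\mathcal E/\eta$ with probability at least $1-\delta$. On this event, every $B\in\mathcal B$ with $L_{emp}(B)\le r$ satisfies
$$
(1-\eta)\big(L(B)-L_{emp}(B)\big)\le4\eta r+\mathcal E/\eta.
$$
Choose $\eta=v/(1+v)$ with $v=\sqrt{\mathcal E/(4r+\mathcal E)}$. Then
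$$
L(B)-L_{emp}(B)\le v(4r+\mathcal E)+2\mathcal E+\frac{\mathcal E}v=2\mathcal E+2\sqrt{\mathcal E(4r+\mathcal E)},
$$
which implies (4).

For (5), take $r=\kappa$. If $\mathcal E\le\kappa/16$, the right side of (4) is at most $5\sqrt{\kappa\mathcal E}$. Otherwise, the gap is at most $\kappa\le4\sqrt{\kappa\mathcal E}$. Finally, $5\sqrt{4\pi}<18$. □

### S.3 Proof of Theorem 3

**Part (a).** Let $\mathrm P$ be uniform on $y=(2,1)$ and $z=(1,2)$. Freeze $W_E=(1,1)^{\mathrm T}$ and $W_D=(\frac12,\frac12)$. At either point, the scorer's loss is $\frac12+\frac12(\langle\phi,x\rangle-3)^2$. The selector's loss is the same expression with the unselected score set to zero.

*The minimizer.* Let $p$ be the fraction of samples equal to $y$, and suppose first that $0<p<1$. Put
$$
s=1+3p,\qquad t=4-3p,\qquad Q=st+\lambda_1(st-4).
$$
Since $st-4=9p(1-p)$, we have $Q\ge st>4$. Write $\phi=(1+\alpha,1+\beta)$. For $T=\{1\}$, twice the objective equals $1+\lambda_1$ plus
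$$
s\alpha^2-4\alpha+t+\lambda_1(s\alpha^2+4\alpha\beta+t\beta^2).
$$
This expression has minimum $t(1-4/Q)$, attained at the feasible point
$$
\alpha=2t/Q,\qquad\beta=-4/Q. \tag{15}
$$
The minimizing $\alpha$ is unique, and so is $\beta$ when $\lambda_1>0$. By symmetry, the minimum for $T=\{2\}$ is $s(1-4/Q)$. The algorithm therefore selects feature 1 if $p>1/2$ and feature 2 if $p<1/2$.

If feature 1 is selected, then $s\ge5/2$ and $0<\alpha\le2/s\le4/5$. By symmetry, the selected score always lies in $(1,9/5]$. The selector's loss at $y$ is thus at most $1$ when feature 1 is selected, and at least $\frac12+\frac12(6/5)^2>6/5$ when feature 2 is selected. So a change of the selected feature forces $\Delta\ge1/5$.

If $p\in\{0,1\}$, the selected score is $3/2$ or $3$. Hence $\phi\in[0,3]^2$ for every sample, and all losses are at most $19$.

*The event.* Call a sample balanced if $p=1/2$. All balanced samples give the same output, and by symmetry we may suppose that it selects feature 1. The selected feature changes on each of the following events.

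- For odd $n$: $S^{\setminus j}$ is balanced, $x_j=z$, and the replacement, if any, is $y$.
- For even $n$: $S$ is balanced, $x_j=y$, and the replacement, if any, is $z$.

By Stirling's formula, each has probability at least $c/\sqrt n$.

*The assumptions.* Consider deletion on this event, with $\lambda_1>0$ fixed. Both sample fractions tend to $1/2$. By (15), the difference of the score vectors approaches $\pm(9/Q_0)(1,-1)$, where $Q_0=(25+9\lambda_1)/4$. Thus $\|x\bar D\|_2\to9/(\sqrt2Q_0)$ for both $x\in\mathcal X$, while $\|xD\|_2\le2\sqrt{19}$. So Assumption 1 holds for large $n$, with $\kappa_2$ depending only on $\lambda_1$.

Let $z_1,z_2,z_3$ consist of two copies of the point with the smaller value of $\|x\bar D\|_2$ and one copy of the other point. Assumption 2 then holds with $u=3$, $\kappa_4=1$, and no error. Assumption 3 holds because each of $y$ and $z$ makes up at least a third of $S^{\setminus j}$.

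**Part (b).** Use a target feature $0$ and features $(h,a,\pm)$ for $h\le k$ and $a\le q$. We call $h$ the group of such a feature.

A sample is zero with probability $1-\rho$. Otherwise, draw a uniform group $h$ and independent $\operatorname{Bernoulli}(3/4)$ bits $\xi_1,\dots,\xi_q$, and set
$$
x_0=1,\qquad x_{h,a,+}=\xi_a/\sqrt q,\qquad x_{h,a,-}=(1-\xi_a)/\sqrt q .
$$
All other coordinates are zero, so $\|x\|_2^2=2$.

Freeze $W_EW_D$ to be the rank-one matrix whose rows $0$, $(h,a,+)$, and $(h,a,-)$ are $0$, $\sqrt q\,e_0$, and $2\sqrt q\,e_0$, respectively. On a sample from group $h$, the scorer's loss is
$$
1+\Big(1-\sum_a\phi_{h,a,+}\,\xi_a-2\sum_a\phi_{h,a,-}(1-\xi_a)\Big)^2. \tag{16}
$$
The selector's loss keeps only the selected scores.

Let $\nu=\rho n/k$. Let $n_h$ be the number of samples from group $h$, let $n_{h,a}$ count those with $\xi_a=1$, and put $M_h=\max_an_{h,a}$. Consider the event
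$$
\mathcal G=\{0.9\nu\le n_h\le1.1\nu\ \text{ and }\ n_{h,a}\ge0.6n_h\ \text{ for all }h,a\}.
$$
Chernoff bounds give $\Pr(\mathcal G^c)\le3kq\,e^{-c_2\nu}$ for an absolute $c_2>0$. Since $\nu\ge C_0\ln(kq)$, we can make this smaller than any given positive constant by increasing $C_0$.

*The minimizer on $\mathcal G$.* Define the gain of group $h$ as $2n_h$ minus the selector's total loss on that group. There are three cases.

- With no selected feature in the group, the gain is $0\le M_h-0.54\nu$.
- With one, the gain is at most $M_h$. Equality holds exactly for a feature $(h,a,+)$ with $n_{h,a}=M_h$ and score $1$.
- With two or more, the gain is at most $n_h\le M_h+0.44\nu$.

There are $k$ groups and $k$ selected features, so the first case occurs at least as often as the third. Hence the selector's loss is minimized exactly when every group attains equality in the second case.

Given such a selection, assign score $1/2$ to the partner $(h,a,-)$ of each selected feature, and score $0$ to all other unselected features. Then (16) takes its least possible value, $1$, on every nonzero sample. Both terms of (2) are therefore minimized at once. It follows that, for every $\lambda_1\ge0$, every minimizer of (2) has a selector of the form just described.

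For such a selector, the loss is at most $2$ and $\|B_S\|_{\mathrm F}^2=kq$, so $B_S\in\mathcal B$. Moreover,
$$
L(B_S)=\frac{5\rho}4,\qquad L_{emp}(B_S)=\frac1n\sum_h(2n_h-M_h)\le1.54\rho\le r.
$$

*The gap.* On $\mathcal G$, we have
$$
n\big(L(B_S)-L_{emp}(B_S)\big)=\frac54\Big(\rho n-\sum_hn_h\Big)+Z,\qquad Z\triangleq\sum_h\Big(M_h-\frac34n_h\Big).
$$
The first term is at least $-5/4$ with probability at least $1/2$, because a binomial median is within $1$ of the mean.

Now condition only on the counts $n_h$, at any values in $[0.9\nu,1.1\nu]$. Lemma D gives $\mathbb EZ\ge c_1k\sqrt{0.9\nu\ln q}$ and $\mathbb EZ^2\le1.1C_1k^2\nu\ln q$. By the Paley–Zygmund inequality, $Z\ge c_3k\sqrt{\nu\ln q}$ with conditional probability at least $c_3$, for an absolute $c_3>0$.

Both estimates therefore hold together with $\mathcal G$ with probability at least $c_3/2-2\Pr(\mathcal G^c)$. For large $C_0$, this probability is at least $c_3/4$, and $5/4\le\frac12c_3k\sqrt{\nu\ln q}$. On this event,
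$$
L(B_S)-L_{emp}(B_S)\ge\frac{c_3k\sqrt{\nu\ln q}}{2n}=\frac{c_3}2\sqrt{\frac{\rho k\ln q}n}.\qquad\square
$$
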